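# Consensus of Hybrid Multi-agent Systems under Random Sampling: A Sharp Second-Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies continuous-time and discrete-time agents that interact at random sampling instants. Zheng, Ma and Wang proved consensus for three protocols on a fixed graph with a constant period $h<1/d$, where $d$ is a largest degree or edge weight. We replace this bound by a second-moment condition, which for a fixed graph and i.i.d. intervals reads $\mathbb Eh^2/\mathbb Eh<1/d$. The intervals may be unbounded, so the update matrices need not be nonnegative.

First, for the two synchronous protocols, we allow time-varying directed graphs and deterministic bounded delays, with intervals and graphs independent from round to round. Under the moment condition, mean-square consensus along the rounds holds if and only if the deterministic averaged system reaches consensus. The slowdown is bounded in terms of the moment ratios alone. Then, for gossip with i.i.d. intervals satisfying the condition, we characterize the time-varying selection probabilities that give consensus. Finally, we show that the constant is optimal for the synchronous protocols with i.i.d. intervals. If it is exceeded, long directed cycles diverge almost surely, and every fixed strongly connected network loses mean-square consensus under some bounded delays.

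## I. Introduction

Coordination problems ask how agents with local information can act as a group. The basic one is consensus, in which all states must approach a common value. It underlies flocking, formation control and distributed estimation [2].

Much of the theory rests on products of stochastic matrices. Jadbabaie et al. [3], Ren and Beard [4] and Moreau [5] treated switching graphs. Cao et al. [6] and Xiao and Wang [7] included delays and asynchronous updates. For i.i.d. stochastic matrices with positive diagonals, Tahbaz-Salehi and Jadbabaie [8] showed that the mean matrix decides consensus. Touri and Nedić [9], [10] allowed time-varying distributions under a balance assumption on the means.

Other methods apply when the matrices have negative entries. Xie et al. [11] gave an exact algebraic test for periodic sampling on a fixed graph. For random links, Wu et al. [12] gave exact mean-square tests based on Kronecker products, and the explicit sufficient bound $h<1/(n-1)$ for unit weights. Li et al. [13] obtained small-gain conditions for multiplicative noise on undirected graphs.

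Zheng, Ma and Wang [1] introduced the hybrid multi-agent system, in which some agents evolve in continuous time and the others in discrete time. For three protocols they proved that consensus is equivalent to the existence of a spanning tree, provided that the sampling period is short enough to make every update matrix stochastic. Second-order agents [14] and pulse-modulated protocols [15] were studied later.

If sampling instants are occasionally missed, or come from a Poisson clock, no such bound holds for all intervals. Agents overshoot their neighbours and the stochastic-matrix results no longer apply. Spectral tests are exact for a given time-invariant model, but they do not cover general switching graphs and delays. We make three contributions.

1. For the two synchronous protocols of [1], with independent rounds and a second-moment bound, we reduce mean-square consensus exactly to consensus of the averaged system. No balance, stationarity or lower bound on the weights is needed.
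2. For the gossip protocol, with i.i.d. intervals and the corresponding bound, we give a necessary and sufficient condition on time-varying selection probabilities.
3. We prove that the constant in the moment bound cannot be increased.

The three theorems of [1] are special cases. The closest earlier work is [9], [10], from which we take the use of weighted variances as comparison functions. Frasca and Hendrickx [16] compared injected noise with dissipation for systems that preserve the average in expectation. Our new step is a row-wise variance inequality that allows negative entries and passes to independent products with the same constant.

Section II contains the matrix lemmas and the model. Section III treats the three protocols and sharpness. Examples are given in Section IV and conclusions in Section V.

**Notation:** $\mathcal I_m=\{1,\dots,m\}$, $\mathbf 1$ is the all-ones vector, and $\rho$ denotes spectral radius. Squares of vectors and inequalities between vectors are entrywise, and $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. For a random vector $y$, $\operatorname{Var}(y)=\mathbb Ey^2-(\mathbb Ey)^2$ is the vector of coordinate variances.

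## II. Preliminaries

### A. Graph theory and random matrices

A nonnegative matrix $\mathscr A=[a_{ij}]$ with zero diagonal defines a weighted directed graph, with a link from $j$ to $i$ when $a_{ij}>0$. The degree of $i$ is $d_i=\sum_ja_{ij}$. The graph has a spanning tree if some vertex has a directed path to every other vertex. Otherwise there are two disjoint nonempty vertex sets that no link enters from outside.

For a row-stochastic matrix $P$, Dobrushin's coefficient is
$$\delta(P)=\tfrac12\max_{i,j}\sum_l|p_{il}-p_{jl}|=1-\min_{i,j}\sum_l\min\{p_{il},p_{jl}\}.$$
Write $P_{k:s}=P_{k-1}\cdots P_s$. A sequence $\{P_k\}$ of stochastic matrices is *ergodic* if $\delta(P_{k:s})\to0$ as $k\to\infty$ for every $s$.

**Lemma 1** ([18]). The coefficient $\delta$ is submultiplicative. The sequence $\{P_k\}$ is ergodic if and only if, for every $s$, $P_{k:s}\to\mathbf 1\pi_s^T$ for some probability vector $\pi_s$.

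**Lemma 2** ([10]). Let $P_k$ be deterministic stochastic matrices with $(P_k)_{ii}\ge\eta$ and $(P_k)_{ij}\ge\eta(P_k)_{ji}$ for all $i,j,k$ and some $\eta>0$. Then there are probability vectors $\nu_k$, with entries bounded away from zero, such that $\nu_{k+1}^TP_k=\nu_k^T$. The sequence is ergodic if the pairs $\{i,j\}$ with $\sum_k(P_k)_{ij}=\infty$ form a connected graph.

For a stochastic matrix $Q$, put
$$\Gamma_Q(x)=Qx^2-(Qx)^2\ge0.$$
If $Q$ is a single row $\nu^T$, we write $\Gamma_\nu(x)$, which equals $\frac12\sum_{i,j}\nu_i\nu_j(x_i-x_j)^2$. For a square-integrable random vector $y$, expansion gives (1) and (2) below, and Jensen's inequality gives (3):
$$\Gamma_{QP}(x)=\Gamma_Q(Px)+Q\Gamma_P(x),\tag{1}$$
$$\mathbb E\Gamma_Q(y)=\Gamma_Q(\mathbb Ey)+Q\operatorname{Var}(y)-\operatorname{Var}(Qy),\tag{2}$$
$$\operatorname{Var}(Qy)\le Q\operatorname{Var}(y).\tag{3}$$

**Definition 1.** Let $0\le\theta<1$. A square-integrable random square matrix $W$ is *$\theta$-averaging* if $W\mathbf 1=\mathbf 1$, its mean $P=\mathbb EW$ is stochastic, and
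$$\operatorname{Var}(Wx)\le\theta\,\Gamma_P(x)\quad\text{for every deterministic }x.\tag{4}$$

The entries of $W$ may be negative. Note that (4) implies
$$\mathbb E(Wx)^2\le Px^2.\tag{5}$$

**Lemma 3.** Let $W=[w_{ij}]$ be square-integrable, with $W\mathbf 1=\mathbf 1$ and nonnegative off-diagonal entries. Put $\gamma_i=\sum_{j\ne i}w_{ij}$ and let $0\le\theta<1$. Suppose that each row $i$ either is a deterministic probability vector or satisfies
$$\mathbb E[\gamma_iw_{ij}]\le\theta\,\mathbb Ew_{ij}\quad\text{for all }j\ne i.\tag{6}$$
Then $W$ is $\theta$-averaging. In each row satisfying (6), $\mathbb Ew_{ii}\ge1-\theta$.

*Proof.* Deterministic rows contribute zero variance. For a row satisfying (6), summing over $j$ gives $(\mathbb E\gamma_i)^2\le\mathbb E\gamma_i^2\le\theta\mathbb E\gamma_i$. Hence $\mathbb E\gamma_i\le\theta$, and $P=\mathbb EW$ is stochastic.

Let $Y=(Wx)_i-x_i=\sum_{j\ne i}w_{ij}(x_j-x_i)$. By the Cauchy–Schwarz inequality and (6),
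$$\mathbb EY^2\le\sum_{j\ne i}\mathbb E[\gamma_iw_{ij}](x_j-x_i)^2\le\theta\sum_jp_{ij}(x_j-x_i)^2=\theta\big(\Gamma_P(x)_i+(\mathbb EY)^2\big).$$
Subtracting $(\mathbb EY)^2$ gives (4). ∎

**Lemma 4.** If $W_1$ and $W_2$ are independent and $\theta$-averaging, then $W_2W_1$ is $\theta$-averaging.

*Proof.* The product is square-integrable, fixes $\mathbf 1$, and has mean $P_2P_1$. Put $y=W_1x$. Conditioning on $y$ gives the first line below. The remaining lines use (2), (3), and then (4) with (1):
$$\begin{aligned}
\operatorname{Var}(W_2y)&\le\theta\,\mathbb E\Gamma_{P_2}(y)+\operatorname{Var}(P_2y)\\
&=\theta\Gamma_{P_2}(P_1x)+\theta P_2\operatorname{Var}(y)+(1-\theta)\operatorname{Var}(P_2y)\\
&\le\theta\Gamma_{P_2}(P_1x)+P_2\operatorname{Var}(y)\\
&\le\theta\big(\Gamma_{P_2}(P_1x)+P_2\Gamma_{P_1}(x)\big)=\theta\Gamma_{P_2P_1}(x).\qquad∎
\end{aligned}$$

Since $\theta$ does not deteriorate, we can wait as long as necessary for the means to mix. Let $r(s,k)$ be the largest number of disjoint integer intervals $[a,b)\subseteq[s,k)$ with $\delta(P_{b:a})\le1/2$.

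**Lemma 5.** Let $W_k$ be independent $\theta$-averaging matrices whose means $P_k$ form an ergodic sequence. Let $z(k+1)=W_kz(k)$ for $k\ge s$, with $z(s)$ deterministic. Then there is a random variable $\xi$ such that
$$\max_i\mathbb E(z_i(k)-\xi)^2\le\Big(\frac{1+\theta}2\Big)^{r(s,k)}\operatorname{osc}(z(s))^2\longrightarrow0,\tag{7}$$
$$\mathbb E\xi=\pi_s^Tz(s),\qquad\operatorname{Var}(\xi)\le\theta\,\Gamma_{\pi_s}(z(s)).\tag{8}$$

*Proof.* For a square-integrable random vector $y$, define
$$V(y)=\max_\nu\mathbb E\Gamma_\nu(y),\qquad\Delta(y)=\max_{i,j}\mathbb E(y_i-y_j)^2,$$
where $\nu$ ranges over deterministic probability vectors. The pairwise formula for $\Gamma_\nu$ gives $\Delta/4\le V\le\Delta/2$. For deterministic $y$, $V(y)=\operatorname{osc}(y)^2/4$.

Firstly, let $U$ be $\theta$-averaging with mean $P$ and independent of $y$. Apply (2) and (4) conditionally on $y$, and then (1):
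$$\mathbb E[\Gamma_\nu(Uy)\mid y]\le\Gamma_\nu(Py)+\theta\nu^T\Gamma_P(y)=(1-\theta)\Gamma_\nu(Py)+\theta\Gamma_{P^T\nu}(y).$$
Therefore
$$V(Uy)\le\theta V(y)+(1-\theta)V(Py).\tag{9}$$
By (1), $V(Py)\le V(y)$, so $V(z(k))$ is nonincreasing.

The difference of two rows of $P$ has the form $c(\alpha-\beta)^T$, with probability vectors $\alpha,\beta$ and $0\le c\le\delta(P)$. Hence
$$(Py)_i-(Py)_j=c\sum_{l,l'}\alpha_l\beta_{l'}(y_l-y_{l'}).$$
Jensen's inequality gives $\Delta(Py)\le\delta(P)^2\Delta(y)$, and so $V(Py)\le2\delta(P)^2V(y)$. If $\delta(P)\le1/2$, then (9) yields $V(Uy)\le\frac{1+\theta}2V(y)$.

By Lemma 4, this applies to $U=W_{b-1}\cdots W_a$ and $y=z(a)$ on each interval counted by $r(s,k)$. Thus
$$\Delta(z(k))\le4V(z(k))\le\Big(\frac{1+\theta}2\Big)^{r(s,k)}\operatorname{osc}(z(s))^2.$$
Ergodicity gives $r(s,k)\to\infty$.

Secondly, let $l>k$. Apply (5), conditionally on $z(k)$, to the matrix $W_{l-1}\cdots W_k$ and the vector $z(k)-z_j(k)\mathbf 1$. This gives
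$$\mathbb E(z_i(l)-z_j(k))^2\le\Delta(z(k))\quad\text{for all }i,j.$$
So the coordinates are Cauchy in $L^2$ and have a common limit $\xi$. Letting $l\to\infty$ proves (7).

Finally, $\mathbb Ez(k)=P_{k:s}z(s)$, and Lemma 4 gives $\operatorname{Var}(z(k))\le\theta\Gamma_{P_{k:s}}(z(s))$. Passing to the limit proves (8). ∎

**Remark 1.** A random stochastic matrix with all diagonal entries at least $\eta>0$ satisfies (6) with $\theta=1-\eta$. For such matrices $\operatorname{osc}(z(k))$ is pathwise nonincreasing, so (7) implies almost sure convergence. Hence an independent sequence of them is almost surely ergodic if and only if its sequence of means is ergodic; the converse follows by bounded convergence. This equivalence does not need the balance assumption of [9], [10].

### B. Hybrid multi-agent system

There are $n\ge2$ agents, of which the first $m$ evolve in continuous time. The dynamics are those of [1], with sampling instants $t_{k+1}=t_k+h_k$:
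$$\begin{cases}\dot x_i(t)=u_i(t),&i\in\mathcal I_m,\\ x_i(t_{k+1})=x_i(t_k)+u_i(t_k),&i\in\mathcal I_n\setminus\mathcal I_m.\end{cases}\tag{10}$$
In round $k$ the graph has weights $\mathscr A(k)=[a_{ij}(k)]$ and degrees $d_i(k)$. Agent $i$ receives $y_{ij}(k)=x_j(t_{k-\tau_{ij}(k)})$ from agent $j$.

**(A1)** The pairs $(h_k,\mathscr A(k))$, $k\ge0$, are independent, with $h_k>0$ and $\mathbb E[h_k^2d_i(k)^2]<\infty$.

**(A2)** The delays $\tau_{ij}(k)\in\{0,\dots,B\}$ are deterministic.

The distributions may change with $k$, and $h_k$ may be correlated with $\mathscr A(k)$. Deterministic graph sequences are included. Define the *load* of agent $i$ by
$$\kappa_i=\sup_{k,j}\frac{\mathbb E[h_k^2\,d_i(k)\,a_{ij}(k)]}{\mathbb E[h_k\,a_{ij}(k)]},\qquad 0/0:=0.\tag{11}$$
For a fixed graph and i.i.d. intervals,
$$\kappa_i=d_i\hat h,\qquad\hat h:=\mathbb Eh_0^2/\mathbb Eh_0.$$
For a constant period, $\hat h=h$.

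Each protocol below leads to a recursion
$$x_i(t_{k+1})=x_i(t_k)+\sum_jg_{ij}(k)\big(y_{ij}(k)-x_i(t_k)\big),\qquad g_{ij}(k)\ge0.\tag{12}$$
Stack $x(t_k),\dots,x(t_{k-B})$ into a vector $z(k)$. Then $z(k+1)=W_kz(k)$ with independent matrices $W_k$. For $i\le n$, the off-diagonal entries of row $i$ are the $g_{ij}(k)$, in deterministic columns, and zeros. The other rows are deterministic shifts. The *averaged system* is (12) with $g_{ij}(k)$ replaced by $\mathbb Eg_{ij}(k)$. Its matrices are $P_k=\mathbb EW_k$.

**Definition 2.** Given a random variable $\xi$, let $e_k$ be the maximum of $|x_i(t)-\xi|$ over all agents and all $t\in[t_k,t_{k+1}]$, with discrete-time agents evaluated at the endpoints. System (10) reaches *mean-square consensus* if, for every starting round $s$ and every deterministic $z(s)$, there is $\xi$ with $\mathbb Ee_k^2\to0$. It reaches *almost sure consensus* if the same holds with $e_k\to0$ almost surely. The averaged system reaches consensus if, for every $s$ and $z(s)$, its states have a common limit.

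In each protocol, continuous-time agents move monotonically between sampling instants. Hence
$$e_k^2\le\sum_i\big[(x_i(t_k)-\xi)^2+(x_i(t_{k+1})-\xi)^2\big].\tag{13}$$

The next lemma is classical in substance [6], [7]. We prove the form that we need.

**Lemma 6.** Suppose that $\sum_j\mathbb Eg_{ij}(k)\le1-\eta$ for all $i,k$, where $\eta>0$. Suppose also that, in every window of $L$ consecutive rounds, the links with $\mathbb Eg_{ij}(k)\ge\eta$ in at least one round contain a spanning tree. Then $\delta(P_{s+T:s})\le1-\eta^T$ for all $s$, where $T=n(L+B)$.

*Proof.* Let $(i,l)$ denote the state of agent $i$ in round $l$ of the averaged system. Say that $(i,l+1)$ depends strongly on $(i,l)$, and also on $(j,l-\tau_{ij}(l))$ if $\mathbb Eg_{ij}(l)\ge\eta$. Each such dependence has coefficient at least $\eta$.

Fix two coordinates of $z(s+T)$. For $s\le l\le s+T-B$, let $S(l)$ and $S'(l)$ be the sets of agents $j$ for which $(j,l)$ is reached from these coordinates, respectively, by a chain of strong dependences. The sets are nonempty and can only grow as $l$ decreases.

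Suppose that they are disjoint and $l-L-B\ge s$. One of them misses the root of the tree for the window $[l-L,l)$. A link of that tree enters this set from outside, so the set is strictly larger in round $l-L-B$. After at most $n-1$ such steps the sets intersect. Each chain has at most $T$ steps, so the two rows of $P_{s+T:s}$ are both at least $\eta^T$ in a common column. ∎

## III. Main results

### A. Case 1

Here every agent computes its input from sampled data:
$$\begin{cases}u_i(t)=\sum_ja_{ij}(k)\big(y_{ij}(k)-x_i(t_k)\big),\quad t\in(t_k,t_{k+1}],&i\in\mathcal I_m,\\ u_i(t_k)=h_k\sum_ja_{ij}(k)\big(y_{ij}(k)-x_i(t_k)\big),&i\in\mathcal I_n\setminus\mathcal I_m.\end{cases}\tag{14}$$
A discrete-time agent applies its increment at $t_{k+1}$, when $h_k$ is known.

**Theorem 1.** Assume (A1), (A2) and $\theta:=\max_i\kappa_i<1$. For system (10) with protocol (14), the following hold.

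1. Mean-square consensus is reached if and only if the averaged system reaches consensus. In that case the error and the consensus state satisfy (7) and (8).
2. Suppose that there are $\eta>0$ and $L$ such that, in every window of $L$ rounds, the links with $\mathbb E[h_ka_{ij}(k)]\ge\eta$ in at least one round contain a spanning tree. Then consensus is reached almost surely and, at an exponential rate, in mean square.
3. If the pairs $(h_k,\mathscr A(k))$ are identically distributed, each kind of consensus holds if and only if the graph of $\mathbb E[h_0\mathscr A(0)]$ has a spanning tree.

*Proof.* **(Sufficiency)** Integrating (14) gives (12) with $g_{ij}(k)=h_ka_{ij}(k)$ and $\gamma_i=h_kd_i(k)$. Continuous-time states are affine between samples, so (13) holds. By (11), condition (6) holds. Lemma 3 shows that every $W_k$ is $\theta$-averaging, and in particular that every $P_k$ is stochastic.

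If the averaged system reaches consensus, $\{P_k\}$ is ergodic by Lemma 1. Lemma 5 and (13) give mean-square consensus, together with (7) and (8).

In part 2, Lemma 3 gives $\sum_j\mathbb Eg_{ij}(k)\le\theta$. Thus Lemma 6 applies with $\min\{\eta,1-\theta\}$ in place of $\eta$. By submultiplicativity, there is $T'$ with $\delta(P_{s+T':s})\le1/2$ for all $s$. Hence $\{P_k\}$ is ergodic and $r(s,k)\ge\lfloor(k-s)/T'\rfloor$. By (7) and (13), $\mathbb Ee_k^2$ decays exponentially. Therefore $\sum_ke_k^2<\infty$ almost surely.

Sufficiency in part 3 is part 2 with $L=1$.

**(Necessity)** Mean-square consensus implies $P_{k:s}z(s)=\mathbb Ez(k)\to(\mathbb E\xi)\mathbf 1$, which completes part 1.

In part 3, suppose that there is no spanning tree. Then two disjoint nonempty sets of agents almost surely never receive a link from outside. Give them the initial histories $0$ and $1$. They keep these values, so both kinds of consensus fail. ∎

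**Remark 2.** Suppose that $\delta(P_{s+T:s})\le1/2$ for all $s$. By (7),
$$T\Big\lceil\frac2{1-\theta}\ln\frac1\varepsilon\Big\rceil$$
rounds reduce each agent's mean-square error to at most $\varepsilon\operatorname{osc}(z(s))^2$. The number of agents, the graphs and the delays enter only through $T$ and $\theta$.

### B. Case 2

Now each continuous-time agent uses its own current state:
$$\begin{cases}u_i(t)=\sum_ja_{ij}(k)\big(y_{ij}(k)-x_i(t)\big),\quad t\in(t_k,t_{k+1}],&i\in\mathcal I_m,\\ u_i(t_k)=h_k\sum_ja_{ij}(k)\big(y_{ij}(k)-x_i(t_k)\big),&i\in\mathcal I_n\setminus\mathcal I_m.\end{cases}\tag{15}$$

**Theorem 2.** Assume (A1) and (A2). Suppose that $\kappa_i<1$ for every discrete-time agent and $\kappa_i<\infty$ for every continuous-time agent. Then parts 1–3 of Theorem 1 hold for protocol (15), with
$$\theta=\max\Big\{\max_{i>m}\kappa_i,\ \max_{i\le m}\big(1-e^{-\kappa_i}\big)\Big\}.$$

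*Proof.* **(Sufficiency)** Let $\phi(v)=\int_0^1e^{-vu}\,du$. This function is positive, decreasing and convex. For $i\le m$, solving (15) gives
$$x_i(t)=x_i(t_k)+\Big(\int_0^{t-t_k}e^{-d_i(k)u}\,du\Big)\sum_ja_{ij}(k)\big(y_{ij}(k)-x_i(t_k)\big).$$
This is monotone in $t$, so (13) holds. With $v=h_kd_i(k)$, we obtain (12) with
$$g_{ij}(k)=h_ka_{ij}(k)\phi(v),\qquad\gamma_i=1-e^{-v}.$$

If $\mathbb E[h_ka_{ij}(k)]=0$, then (6) is trivial for this link. Otherwise let $\mathbb E'$ denote expectation under the probability measure with density proportional to $h_ka_{ij}(k)$. By (11), $\mathbb E'v\le\kappa_i$. An increasing and a decreasing function of $v$ have nonpositive covariance. Together with Jensen's inequality, this gives
$$\frac{\mathbb E[\gamma_ig_{ij}(k)]}{\mathbb Eg_{ij}(k)}=\frac{\mathbb E'[(1-e^{-v})\phi(v)]}{\mathbb E'\phi(v)}\le\mathbb E'(1-e^{-v})\le1-e^{-\kappa_i}.$$
The rows of discrete-time agents are as in Case 1. Hence every $W_k$ is $\theta$-averaging.

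Jensen's inequality also gives $\mathbb Eg_{ij}(k)\ge\phi(\kappa_i)\mathbb E[h_ka_{ij}(k)]$. So the hypothesis of part 2 implies that of Lemma 6 with a smaller positive $\eta$. The sufficiency proof of Theorem 1 now applies.

**(Necessity)** The necessity proof of Theorem 1 uses only independence, recursion (12), and the fact that absent links have zero gain. It applies unchanged. ∎

**Remark 3.** For a constant period, a fixed graph and $B=0$, we have $\kappa_i=hd_i$, and the system equals its averaged system. Part 3 and (8) then give Theorems 1 and 2 of [1], including the consensus states.

### C. Case 3

For the gossip protocol, fix an undirected graph with weights $a_{ij}=a_{ji}$, and take $B=0$.

**(A3)** The intervals are i.i.d. and positive, with $\mathbb Eh_0^2<\infty$. In round $k$ at most one edge is selected, and $\{i,j\}$ is selected with probability $p_{ij}(k)$. The selections are independent of each other and of the intervals.

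If both selected agents are continuous-time, they use $u_i(t)=a_{ij}(x_j(t)-x_i(t))$, and symmetrically for $j$. Otherwise they use (15) on the selected edge alone. All other agents keep their states. Integration shows that a selected agent $i$ moves monotonically and changes by $f_{ij}(h_k)(x_j(t_k)-x_i(t_k))$, where
$$f_{ij}(h)=\begin{cases}\frac12(1-e^{-2a_{ij}h}),&i,j\le m,\\ 1-e^{-a_{ij}h},&i\le m<j,\\ a_{ij}h,&i>m.\end{cases}\tag{16}$$
These are the gains of [1]. Let $\mathscr G_\infty$ be the graph on all $n$ agents whose edges are those with $\sum_kp_{ij}(k)=\infty$.

**Theorem 3.** Assume (A3), and suppose that $a_{ij}\hat h<1$ on every edge with a discrete-time endpoint. Then mean-square consensus and almost sure consensus each hold if and only if $\mathscr G_\infty$ is connected.

*Proof.* **(Sufficiency)** Let $\theta$ be the largest ratio $\mathbb E[f_{ij}(h_0)^2]/\mathbb Ef_{ij}(h_0)$ over ordered adjacent pairs. For $i>m$ this ratio is $a_{ij}\hat h<1$. For $i\le m$ it is less than one because $0<f_{ij}<1$. Thus $\theta<1$. At most one edge is active, so (6) holds and every $W_k$ is $\theta$-averaging.

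We have $(P_k)_{ii}\ge1-\theta$, and $(P_k)_{ij}=p_{ij}(k)\mathbb Ef_{ij}(h_0)$ on each edge. Lemma 2 therefore applies, and $\{P_k\}$ is ergodic. Lemma 5 and (13) give mean-square consensus.

With $\nu_k$ from Lemma 2, put
$$M_k=\nu_k^Tx(t_k),\qquad Q_k=\nu_k^Tx(t_k)^2.$$
Then $M_k$ is a martingale, and by (5), $Q_k$ is a nonnegative supermartingale. Since $M_k^2\le Q_k$, both converge almost surely. The quantity $Q_k-M_k^2=\Gamma_{\nu_k}(x(t_k))$ tends to zero in $L^1$, so its almost sure limit is zero. The entries of $\nu_k$ are bounded below, and hence $x_i(t_k)-M_k\to0$ almost surely for every $i$. By (13), almost sure consensus follows.

**(Necessity)** Suppose that $\mathscr G_\infty$ is disconnected, and let $S$ be a component. Choose $s$ so that the selection probabilities of the edges leaving $S$, summed over all $k\ge s$, total less than $1/2$. Start in round $s$ from the indicator vector of $S$. With probability greater than $1/2$, no such edge is selected and the state never changes. Both kinds of consensus fail. ∎

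**Remark 4.** A constant period and constant positive probabilities give Theorem 3 of [1]. Even in that case, edges between continuous-time agents no longer restrict the period.

### D. Sharpness of the sampling condition

Call an agent *restricted* if its load is required to be less than one. In Case 1 all agents are restricted, and in Case 2 the discrete-time agents are.

**Theorem 4.** Let the graph be fixed and the intervals i.i.d., with any distribution on $(0,\infty)$ having a finite second moment.

1. In Case 1 or 2 without delays, suppose that $\ell\ge2$ restricted agents form a directed cycle, each listening only to its predecessor with weight $d$. If $d\hat h\ge1$, mean-square consensus fails. If $d\hat h>1$ and $\ell$ is large enough, then for some initial state the disagreement tends to infinity almost surely.
2. In Case 1 or 2, suppose that the graph is strongly connected and $d_i\hat h>1$ for some restricted agent $i$. Then mean-square consensus fails under some deterministic, bounded, periodic delays.
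3. In Case 3, suppose that $a_{ij}\hat h>1$ on an edge between two discrete-time agents. Then mean-square consensus fails for some constant positive selection probabilities.

*Proof.* **Part 1.** Number the agents along the cycle, let $\omega=\exp(2\pi\sqrt{-1}/\ell)$, and start from $x_j=\operatorname{Re}\omega^j$. Then $x_j(t_k)=\operatorname{Re}(c_k\omega^j)$, where $c_0=1$ and $c_{k+1}=(1-dh_k+dh_k\omega^{-1})c_k$. These states sum to zero, and their sum of squares is a fixed positive multiple of $|c_k|^2$.

Put $\sigma=|1-\omega|^2$ and $Y_k=dh_k(dh_k-1)\ge-1/4$. Then
$$|c_{k+1}|^2=(1+\sigma Y_k)|c_k|^2,\qquad\mathbb EY_k=d\,\mathbb Eh_0\,(d\hat h-1).\tag{17}$$
If $d\hat h\ge1$, then $\mathbb E|c_k|^2\ge1$ for all $k$, which proves the first claim.

For $\sigma\le1$ we have $|\ln(1+\sigma Y_0)|\le2\sigma|Y_0|$. By dominated convergence, $\sigma^{-1}\mathbb E\ln(1+\sigma Y_0)\to\mathbb EY_0$ as $\ell\to\infty$. If $d\hat h>1$, the limit is positive. For large $\ell$, the strong law of large numbers then gives $|c_k|\to\infty$ almost surely.

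**Part 2.** Let $R=[a_{jl}/d_j]$, an irreducible stochastic matrix. Recursion (12) reads
$$x_j(t_{k+1})=(1-\gamma_j(k))x_j(t_k)+\gamma_j(k)\sum_lR_{jl}y_{jl}(k).$$
Put $G=\operatorname{diag}(\mathbb E\gamma_j)$, whose diagonal entries are positive.

Suppose first that some $\mathbb E\gamma_j\ge2$, and set all delays equal to one. The continuous function $\rho(G+\lambda^{-1}GR)-1-\lambda$ is nonnegative at $\lambda=1$ and negative for large $\lambda$. It therefore vanishes at some $\lambda\ge1$. If $v$ is a corresponding Perron vector, then $(-\lambda)^kv$ solves the averaged system and does not converge. Mean-square consensus is impossible.

Suppose now that every $\mathbb E\gamma_j<2$. We use delays to store old values, an idea that goes back to Chazan and Miranker [17].

*Resetting the averaged system.* Let $c$ be a present or past state of agent $i$. A *reset to $c$* consists of $K$ blocks of $K$ rounds. Links leaving $i$ deliver $c$ throughout. Every other link delivers its sender's state at the start of the current block.

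Let $R'$ be $R$ with column $i$ replaced by zero. In the averaged system, one block multiplies $x-c\mathbf 1$ by
$$C_K=(I-G)^K+\big(I-(I-G)^K\big)R'.$$
As $K\to\infty$, $C_K\to R'$, and $\rho(R')<1$ by irreducibility of $R$. Hence $(C_K)^K\to0$. In the limit, a reset replaces the state by $c\mathbf 1$.

*An expanding random factor.* Put $\mu_1=\mathbb E(1-\gamma_i)$ and $\mu_2=\mathbb E(1-\gamma_i)^2$. The hypothesis $d_i\hat h>1$ is equivalent to $\mu_2>\mu_1$. Choose $q\ge1$ with $\mu_2^q>2\mu_1^q$, taking $q=1$ if $\mu_1\le0$ and $q$ large otherwise. A product $\zeta$ of $q$ independent copies of $1-\gamma_i$ then satisfies
$$\mathbb E(1-\zeta)^2=1-2\mu_1^q+\mu_2^q>1.$$

*The delay schedule.* Each period starts with a state $x$ and a stored past state $b$ of agent $i$. In the first period, $b$ is part of the initial history. A period has three phases:

- Reset to $b$. The resulting state of agent $i$ is the stored value for the next period.
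- For $q$ rounds, every link delivers its sender's state at the start of the period.
- Reset to the state that agent $i$ has at the end of the second phase.

These delays are deterministic, periodic and at most $2K^2+q$.

Condition on the intervals of all second phases. By independence, the conditional mean of the state follows the averaged system during resets and the random system during second phases. It therefore evolves from period to period by i.i.d. linear maps $F_K$ acting on $(b,x)\in\mathbb R^{n+1}$. As $K\to\infty$, the entries of $F_K$ converge in $L^2$ to those of
$$F(b,x)=\big(b,\ [\zeta b+(1-\zeta)(Rx)_i]\mathbf 1\big).$$

The map $F$ multiplies the linear form $(Rx)_i-b$ by $1-\zeta$. Hence $\mathbb E[F\otimes F]$ has the eigenvalue $\mathbb E(1-\zeta)^2>1$. By continuity, $\rho(\mathbb E[F_K\otimes F_K])>1$ for some finite $K$. The powers of this matrix are unbounded, so for some initial history the conditional means are unbounded in $L^2$. By conditional Jensen's inequality, the actual states are unbounded in $L^2$ as well.

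**Part 3.** If $\{i,j\}$ is always selected, each round multiplies $x_i-x_j$ by $1-2a_{ij}h_k$. Then $\mathbb E[W_0\otimes W_0]$ has the eigenvalue
$$1+4a_{ij}\mathbb Eh_0\,(a_{ij}\hat h-1)>1.$$
Its spectral radius remains above one when the other edges receive small positive probabilities. Thus some solution is unbounded in $L^2$. ∎

**Remark 5.** Consider Case 1 or 2 on a fixed strongly connected graph with i.i.d. intervals, and let $d$ be the largest degree of a restricted agent. Mean-square consensus under all deterministic bounded delays holds if $d\hat h<1$, and only if $d\hat h\le1$. A particular graph without delays may tolerate more [11].

In Case 3 we do not claim necessity on edges joining agents of different types. An isolated such edge, with weight $a$ and constant period $h$, converges whenever $ah<1+e^{-ah}$.

**Remark 6.** The order $1/(1-\theta)$ in Remark 2 is optimal. Take a cycle of two restricted agents with $d\,\mathbb Eh_0=1/2$ and $d\hat h=\theta\in(1/2,1)$. The averaged system agrees in one round. By (17), the mean-square disagreement is multiplied by exactly $1-2(1-\theta)$ per round.

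## IV. Examples

The following examples are computed in closed form.

**Example 1 (missed samples).** Let the nominal period be $h$, and let each sampling instant be missed by the whole network independently with probability $p<1$. The intervals are $h$ times a geometric variable, so $\hat h=h(1+p)/(1-p)$. On a fixed graph whose restricted agents have degree at most $d$, Theorems 1 and 2 apply when
$$hd<\frac{1-p}{1+p}.$$
At $p=0$ this is the bound of [1]. For $p>0$, arbitrarily long intervals occur almost surely. By Theorem 4, the right-hand side cannot be increased for any $p$.

**Example 2 (Poisson sampling).** Exponential intervals with mean $\bar h$ have $\hat h=2\bar h$. If $d\bar h=0.45$, about 11% of the intervals exceed $1/d$. Nevertheless, every fixed graph with a spanning tree and restricted degrees at most $d$ reaches consensus under all deterministic bounded delays.

If $d\bar h=0.55$, a long directed cycle of restricted agents with weight $d$ diverges almost surely from a suitable initial state, although its averaged system converges. Replacing $h$ by $\mathbb Eh$ in [1] would therefore give a false statement.

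**Example 3 (unreliable links).** Let $h$ be constant, and let each unit-weight link be present independently with probability $q>0$. An agent with $D\ge1$ possible neighbours has load $h(1+q(D-1))$. For $n=101$ and $q=0.01$, Theorem 1 gives consensus on every underlying graph with a spanning tree when $h<1/1.99$. The explicit bound in [12, Theorem 1] requires $h<1/100$.

## V. Conclusions

For the three hybrid protocols of Zheng, Ma and Wang, the bound on a constant sampling period extends to a second-moment condition on random intervals. With independent rounds and deterministic bounded delays, this condition makes mean-square consensus of the synchronous protocols equivalent to consensus of the averaged system. For gossip with i.i.d. intervals, it makes consensus equivalent to connectivity of $\mathscr G_\infty$. The constant in the condition cannot be increased.

Mean-square errors are measured by round, and almost sure convergence is proved only in the cases stated. Intervals that are correlated across rounds, graphs that depend on the state or on elapsed time, and separate clocks for the agents remain to be studied.
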